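# Contextual Bandits Reduce to Online Regression at Horizon $T/K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SquareCB reduction of Foster and Rakhlin turns an online regression oracle with regret $R(n)$ on $n$ examples into a $K$-armed contextual bandit algorithm with regret $O(\sqrt{KT\cdot R(T)})$. We give a reduction that achieves $O(\sqrt{KT\cdot R(T/K)}\,\log T)$ under the same assumptions, and we show that this is optimal up to logarithmic factors. The gain is polynomial in $K$ whenever $R$ grows polynomially. The reduction makes exponentially many oracle calls, and we prove that this is necessary for a black-box reduction to improve on SquareCB in the worst case. We also give a reduction that is as efficient as SquareCB and replaces $R(T)$ by $R(N)$, where $N$ is at most of the order of the number of suboptimal plays. It adapts to unknown gaps at the best rate available to efficient black-box reductions. Both reductions allow adversarial contexts.

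## 1 Introduction

We study how much bandit regret a learner must accept when its model is accessible only through an online regression algorithm. Foster and Rakhlin (2020) showed that $O(\sqrt{KT\cdot R(T)})$ is achievable, where $K$ is the number of actions, $T$ is the number of rounds, and $R(n)$ is the oracle's square loss regret on $n$ examples. For finite classes, where $R$ is constant, their bound is essentially unimprovable (Agarwal et al., 2012).

For rich classes $R(n)$ grows polynomially, and the horizon at which it is evaluated matters. Evaluating it at $T$ charges the learner for two things that need not harm its decisions.

1. *Small errors.* An error of size $\theta$ on every action costs at most $2\theta$ per round, but an analysis through squared error charges $\theta\sqrt K$.
2. *Easy rounds.* When one action is far ahead, the oracle accumulates error on rounds where the decision is not in doubt.

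We remove each charge and determine what removing it costs in oracle calls.

### 1.1 Setup

Let $K,T\ge2$. In round $t$, an adaptive adversary presents a context $x_t\in\mathcal X$. The learner draws $a_t\in[K]$ and sees the entry $\ell_t(a_t)$ of a loss vector $\ell_t\in[0,1]^K$. Let $\mathfrak F_{t-1}$ be generated by the first $t-1$ rounds and $x_t$. Given $\mathfrak F_{t-1}$, the learner's current randomization is independent of $\ell_t$. Let $\mathcal F$ be a class of functions from $\mathcal Z=\mathcal X\times[K]$ to $[0,1]$.

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $\mathbb E[\ell_t(a)\mid\mathfrak F_{t-1}]=f^\star(x_t,a)$ for all $t$ and $a$.

With $a_t^\star\in\arg\min_a f^\star(x_t,a)$, the regret is
$$\mathrm{Reg}_{\mathsf{CB}}(T)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(a_t^\star)\big).$$
The gap of round $t$ is $\Delta_t=\min_{a\ne a_t^\star}f^\star(x_t,a)-f^\star(x_t,a_t^\star)$. We write $T_\Delta=|\{t:\Delta_t<\Delta\}|$, and say that an instance has *uniform gap* $\Delta$ if $T_\Delta=0$.

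### 1.2 Contributions

Our main reduction, ShortCB, runs many copies of the oracle, each on at most $\lceil T/K\rceil$ examples.

**Theorem 1 (informal).** *Under the assumptions of Foster and Rakhlin (2020, Theorem 1), with high probability ShortCB has*
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le C\sqrt{KT\cdot R(\lceil T/K\rceil)}\,\log T .$$

If $R(n)=n^\alpha$ with $\alpha\in(1/2,1)$ and the mean losses are bounded away from $0$ and $1$, a second setting of ShortCB also improves the exponent of $T$. Theorem 2 shows that without such a condition, the displayed bound is optimal up to logarithmic factors.

ShortCB is not computationally efficient. Theorem 3 shows that no efficient black-box reduction can match it. Our second reduction, LazyCB, is efficient and attains the lower bound of Theorem 3 without knowing the gap (Theorem 4). The table gives the rates for $R(n)=n^\alpha$ with $0<\alpha<1$, omitting logarithms.

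| Reduction | Worst case | Uniform gap $\Delta$ | Oracle updates |
|---|---|---|---|
| SquareCB | $K^{1/2}T^{(1+\alpha)/2}$ | same bound | $T$ |
| LazyCB | $K^{1/2}T^{(1+\alpha)/2}$ | $(KT/\Delta^\alpha)^{1/(2-\alpha)}$ | at most $T$ |
| ShortCB | $K^{(1-\alpha)/2}T^{(1+\alpha)/2}$ | $\sqrt{KT}\,\Delta^{-\alpha/(1-\alpha)}$ | exponential |

### 1.3 Related work

Both reductions select actions by the inverse gap weighting rule of Abe and Long (1999). Our Lemma 2 modifies the per-round inequality of Foster and Rakhlin (2020).

**Reductions to regression.** Later work adapts to misspecification (Foster et al., 2020), to small losses (Foster and Krishnamurthy, 2021), and to small variance (Jia et al., 2024). With i.i.d. contexts, offline oracles suffice (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). To our knowledge, $\sqrt{KT\cdot R(T)}$ has remained the best worst-case guarantee for an arbitrary online square loss oracle.

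**Experts indexed by corrections.** Enumerating the rounds on which a learner should be corrected is an idea of Ben-David et al. (2009). It was extended to real-valued classes by Rakhlin et al. (2015) and to bandit feedback by Daniely and Helbertal (2013). The closest result to Theorem 1 is due to Jin (2026), who enumerates repairs to a ridge estimator and improves SquareCB's bound for $d$-dimensional linear classes to $\widetilde O(K^{1/4}\sqrt{dT})$. These constructions use the class itself, whereas ours has only the oracle.

**Controlling large errors.** Amortila et al. (2024) bound the part of the regression error that lies above a threshold, for finite classes and i.i.d. data. Proposition 1 is an online, black-box guarantee of this kind. Its forecasts are chosen by defensive forecasting (Vovk et al., 2005).

**Gaps.** Gap-dependent bounds are known under smoothness (Perchet and Rigollet, 2013) and under disagreement or eluder conditions (Foster et al., 2021). LazyCB needs no such structure. It is in the spirit of mistake-driven learning (Littlestone, 1988) and of data selection for linear bandits (Zhang et al., 2023).

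**Oracle lower bounds.** Hazan and Koren (2016) and Foster et al. (2024) prove limits on efficient reductions to offline oracles. Theorem 3 concerns online oracles.

### 1.4 Additional notation

The letters $c$ and $C$ denote positive absolute constants. For a failure probability $\delta\in(0,1)$, we set $L=\log(4/\delta)$. The projection of $u$ onto an interval $J$ is $[u]_J$, and $\sigma_\varepsilon(u)=\operatorname{sign}(u)(|u|-\varepsilon)_+$ is soft thresholding.

Given scores $\hat y\in[0,1]^K$ with minimizer $b$, the distribution $p=\mathrm{IGW}_\gamma(\hat y)$ has
$$p_a=\frac1{K+\gamma(\hat y_a-\hat y_b)}\quad(a\ne b),\qquad p_b=1-\sum_{a\ne b}p_a .$$

## 2 The reduction: ShortCB

### 2.1 Online regression oracles

A *history* is a finite sequence of examples $(z,y)\in\mathcal Z\times[0,1]$. An oracle is a map $\mathsf{Alg}(z;h)\in[0,1]$ from an input and a history to a prediction. Along a sequence of examples, $\hat y_i$ denotes its prediction at $z_i$ given the first $i-1$ examples. An adaptively generated sequence is *realizable* if each $y_i$ has mean $f^\star(z_i)$ given the past and $z_i$.

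Let $R(n)\ge1$. We use three conditions, each stated at a horizon $n$.

**Assumption 2a.** Every sequence of $n$ examples has $\sum_{i\le n}(\hat y_i-y_i)^2-\inf_{f\in\mathcal F}\sum_{i\le n}(f(z_i)-y_i)^2\le R(n)$.

**Assumption 2b.** Every realizable sequence has $\sum_{i\le n}(\hat y_i-f^\star(z_i))^2\le R(n)$ almost surely.

**Assumption 2c.** Every realizable sequence has $\mathbb E\sum_{i\le n}(\hat y_i-f^\star(z_i))^2\le R(n)$.

The first two are the alternatives assumed by Foster and Rakhlin. Each implies the third by taking expectations.

A guarantee at horizon $T$ holds with the same bound at every shorter horizon. For Assumption 2a, this follows by extending a sequence with examples labeled by the comparator. Requiring a guarantee only at a horizon $n\le T$ is therefore no stronger than requiring one at $T$.

### 2.2 The algorithm

ShortCB builds a new forecaster from the oracle and applies inverse gap weighting to its forecasts. Each copy of the oracle sees only synthetic labels. The real losses determine how much each copy is trusted.

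**Cells and guesses.** Fix an integer $n\in[1,T]$. The forecaster uses a tolerance $\varepsilon$ and a collection of intervals $J$, called cells. Each cell has a length $v$, a block size $m$, a budget $k$, and a guess function $g_J(h,z)\in J$. There are two settings.

*Setting (a).* Put $\varepsilon=6\sqrt{R(n)/n}$, $\theta=40\varepsilon$, and $H=R(n)\log^2T+L$. The cells are $[v,2v]$ and $[1-2v,1-v]$, for each $v\in\{\frac14,\frac18,\dots\}$ with $v\ge4\varepsilon$. For such a cell, let
$$m=\Big\lceil\frac v{4\varepsilon^2}\Big\rceil,\qquad k=\Big\lceil\frac{64R(n)}v\Big\rceil .$$
With $Y_1,Y_2,\dots$ i.i.d. $\mathrm{Ber}(u)$, define the polynomial
$$G_{h,z}(u)=\mathbb E\sum_{i=1}^m\Big(\mathsf{Alg}\big(z;\,h,(z,Y_1),\dots,(z,Y_{i-1})\big)-u\Big)^2 .$$
The guess is $g_J(h,z)=[u_0]_J$, where $u_0$ is the smallest minimizer of $G_{h,z}$ on $[0,1]$.

*Setting (b), with parameter $\kappa>0$.* Put $\varepsilon=R(n)/(\kappa n)$, $\theta=4\varepsilon$, and $H=n\log T+L$. The only cell is $J=[0,1]$. It has $v=m=1$, $k=n$, and $g_J(h,z)=\mathsf{Alg}(z;h)$.

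In both settings we assume $\theta<1$, since Theorem 1 is otherwise trivial.

**Schedules.** A schedule for a cell is a sequence $\omega\in(\{\emptyset\}\cup\{0,1\}^m)^T$. We call an entry $\omega_t\neq\emptyset$ a *correction*. It instructs a copy of the oracle to process the input $z_t$ a total of $m$ times, with the labels listed in $\omega_t$. Let $h_t(\omega)$ be the history produced by the corrections before round $t$.

The prior $P$ on schedules has independent coordinates, with
$$P(\omega_t=\emptyset)=\frac T{T+1},\qquad P(\omega_t=\xi)=\frac1{T+1}\int_0^1u^{|\xi|}(1-u)^{m-|\xi|}\,du,$$
where $|\xi|$ is the number of ones in $\xi\in\{0,1\}^m$.

**Stakes and forecasts.** Against a proposed forecast $u$ at input $z$, a schedule places the stake
$$s_t(\omega;z,u)=\sigma_\varepsilon\big(g_J(h_t(\omega),z)-[u]_J\big),$$
provided that $\omega_t=\emptyset$ and that it has made fewer than $k$ corrections so far. Otherwise its stake is zero. After forecasts $\hat y_i$ and outcomes $y_i$, its wealth is
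$$W_t(\omega)=\prod_{i\le t}\Big(1+\frac{s_i(\omega;z_i,\hat y_i)(y_i-\hat y_i)}{16v}\Big).$$
Wealth is positive, because stakes have magnitude at most $v$. For each cell, let
$$\overline W_{J,t}=\mathbb E_{\omega\sim P}W_t(\omega),\qquad \bar s_{J,t}(z,u)=\frac{\mathbb E_{\omega\sim P}[W_{t-1}(\omega)s_t(\omega;z,u)]}{\overline W_{J,t-1}} .$$
The forecast $\hat y_t(z)$ is the smallest $u\in[0,1]$ that solves
$$\sum_J\bar s_{J,t}(z,u)=0. \tag{1}$$
A solution exists, since the left side is continuous in $u$, nonnegative at $0$, and nonpositive at $1$.

> **Algorithm 1: ShortCB.** Set $\gamma=\sqrt{KT/H}$. For $t=1,\dots,T$:
> 1. Receive $x_t$ and solve (1) for $\hat y_t(x_t,a)$, for each $a\in[K]$.
> 2. Draw $a_t\sim p_t=\mathrm{IGW}_\gamma(\hat y_t(x_t,\cdot))$.
> 3. Update all wealths with $z_t=(x_t,a_t)$, $\hat y_t=\hat y_t(z_t)$, and $y_t=\ell_t(a_t)$.

**Theorem 1.** *Let Assumption 1 hold. In setting (a), suppose that Assumption 2a, 2b, or 2c holds at horizon $n$. In setting (b), suppose that Assumption 2a holds at horizon $n$ and that $\kappa\le f^\star\le1-\kappa$. Then with probability at least $1-\delta$,*
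$$\mathrm{Reg}_{\mathsf{CB}}(T)\le2\theta\,T_{4\theta}+C\sqrt{KTH}. \tag{2}$$
*In particular, setting (a) with $n=\lceil T/K\rceil$ gives*
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le C\sqrt{KT\cdot R(\lceil T/K\rceil)}\,\log T+C\sqrt{KT\log(4/\delta)}. \tag{3}$$

We note three features of this result.

- The reduction never accesses $\mathcal F$. In setting (a), an oracle guarantee in expectation yields a regret bound with high probability.
- Every history given to the oracle has length at most $n$ (Lemma 4). The number of oracle calls is therefore $\exp(O(n\log(KT)))$.
- The bound (3) improves on SquareCB when $R(T)/R(T/K)\gg\log^2T$. Both bounds are known in advance, so the learner can always take the smaller. Nothing is gained when $R$ is constant.

### 2.3 Examples and applications

Constants in this subsection may depend on $\alpha$, $\kappa$, and $p$.

**Polynomial rates.** Let $R(n)=n^\alpha$. Then (3) is $\widetilde O(K^{(1-\alpha)/2}T^{(1+\alpha)/2})$. Up to logarithms this is nontrivial for all $K\ll T$, while the SquareCB bound requires $K\ll T^{1-\alpha}$.

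Given a known uniform gap $\Delta$, the choice $n=\lceil(960/\Delta)^{2/(1-\alpha)}\rceil$ makes $T_{4\theta}=0$. Then (2) is $\widetilde O(\sqrt{KT}\,\Delta^{-\alpha/(1-\alpha)})$. If this $n$ exceeds $T$, the same bound follows from (3).

**Slow oracles.** Setting (b) with $n=\lceil(T/K)^{1/(3-2\alpha)}\rceil$ gives
$$\widetilde O\big(K^{\frac{1-\alpha}{3-2\alpha}}\,T^{\frac{2-\alpha}{3-2\alpha}}\big).$$
For $\alpha\in(1/2,1)$ this improves on SquareCB even with two actions. For example, an oracle with regret $n^{2/3}$ yields $T^{4/5}$ in place of $T^{5/6}$.

**Sequential entropy.** A bounded class with sequential entropy $O(\epsilon^{-p})$ has an oracle with $R(n)=\widetilde O(n^{p/(p+2)})$ if $p\le2$, and with $R(n)=\widetilde O(n^{1-1/p})$ if $p>2$ (Rakhlin and Sridharan, 2014). In the first case, use setting (a). In the second, use setting (b) with the losses $\frac14+\frac12\ell_t$ and an oracle for the class $\frac14+\frac12\mathcal F$.

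Both cases give $\widetilde O(K^{1/(2+p)}T^{(1+p)/(2+p)})$. With adversarial contexts, Foster and Rakhlin obtain this exponent of $T$ only for $p\le2$. When the class is known, one could instead run EXP4 (Auer et al., 2002) over a sequential cover. Here the oracle alone suffices.

**Misspecification.** Setting (a) under Assumption 2c does not use $f^\star\in\mathcal F$. Suppose the oracle has regret $d$ against a class that approximates $f^\star$ uniformly within $\zeta$. Then Assumption 2c holds with $R(n)=d+\zeta^2n$, and for $K\le T$ the bound (3) is $\widetilde O(\sqrt{KTd}+\zeta T)$. The corresponding misspecification term in Foster and Rakhlin (2020, Theorem 5) is $\zeta\sqrt K\,T$.

### 2.4 Estimation perspective

Theorem 1 rests on the following statement about regression alone.

**Proposition 1.** *Under the hypotheses of Theorem 1, on any realizable sequence of length $T$, with probability at least $1-\delta/4$ the forecasts (1) satisfy*
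$$\sum_{t=1}^T(\hat y_t-f^\star(z_t))^2\,\mathbf 1\{|\hat y_t-f^\star(z_t)|>\theta\}\le CH .$$

In setting (a), the squared errors above the scale $\sqrt{R(n)/n}$ thus total $\widetilde O(R(n))$ over all $T$ rounds. Only these errors are amplified by exploration. The others cost $O(T\sqrt{R(n)/n})$ in regret, and the two costs balance at $n=T/K$.

The cells are needed because labels with mean near $v$ have variance of order $v$. A correction at that level uses up only about $v$ of the oracle's error allowance, so about $R(n)/v$ corrections may be needed. The small variance also lets the schedules bet $1/v$ times more aggressively, which offsets their larger number.

## 3 Optimality

From here on we treat $R$ as a function. A *profile* is a nondecreasing map $R:[0,\infty)\to[1,\infty)$ for which $R(n)/n$ is nonincreasing. Examples include $\max\{1,n^\alpha\}$ and every concave nondecreasing function with $R(0)\ge1$. An oracle *has profile $R$* if it satisfies Assumption 2a at every horizon.

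The first lower bound applies to algorithms that know $\mathcal F$ and have unlimited computation.

**Theorem 2 (Lower bound for all algorithms).** *Let $R$ be a profile and let $T\ge4$. Let $n\ge1$ be an integer with $R(n)\ge\log(KT)$, and let $0<\Delta\le\min\{1/8,\sqrt{R(n)/(8n)}\}$. There are a finite class and an oracle for it with profile $R$ such that every algorithm has*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}(T)]\ge c\min\Big\{\Delta T,\ \sqrt{KT\cdot R(n)/\log(KT)}\Big\}$$
*on some realizable instance with uniform gap $\Delta$.*

For $K\le T$, take $n=\lceil T/K\rceil$ and the largest permitted $\Delta$. The result matches the minimum of (3) and $T$, up to logarithmic factors. It follows that setting (b) needs its condition on $f^\star$. For $R(n)=n^\alpha$, the choice $n=\lfloor(8\Delta^2)^{-1/(1-\alpha)}\rfloor$ matches the gap-dependent rate of ShortCB whenever the theorem applies and $\Delta\ge(K/T)^{(1-\alpha)/2}$.

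We next account for computation. A *black-box reduction* knows $K$, $T$, and $R$, but accesses $\mathcal F$ only through the oracle. It starts with the empty history. It may copy histories and request predictions from them at no charge. An *update* appends an arbitrary example to a history that it holds.

For $\Delta>0$, let $B(\Delta)$ be the positive solution of
$$B^2=KT\cdot R(B/\Delta). \tag{4}$$
It exists and is unique, because $R(B/\Delta)/B^2$ is continuous and decreases strictly from $\infty$ to $0$.

**Theorem 3 (Lower bound for efficient reductions).** *Let $R$ be a profile, let $0<\Delta\le1/8$, and let $T$ exceed an absolute constant. Consider a black-box reduction that makes at most $\frac14\exp(R(1/\Delta)/128)$ updates. There are a class with values in $[\frac38,\frac58]$, an oracle for it with profile $R$, and a realizable instance with uniform gap $\Delta$, on which*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}(T)]\ge c\min\{\Delta T,\ B(\Delta)\}.$$

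At $\Delta_0=\sqrt{KR(T)/T}$, both terms equal $\sqrt{KT\cdot R(T)}$. Suppose that $R(n)=n^\alpha$ and that $K\le T^{1-\alpha-\eta}$ for a fixed $\eta>0$. Then improving the SquareCB bound by more than a constant factor requires $\exp(T^{\Omega(1)})$ updates. This remains true under the condition of setting (b).

## 4 Efficient gap-dependent regret bounds

Foster and Rakhlin (2020, Theorem 4) show that a constant gap does not bring the regret below $\sqrt T$. For growing profiles, this leaves room between $\sqrt T$ and $\sqrt{KT\cdot R(T)}$. The following algorithm reaches the limit set by Theorem 3. It discards most observations of the greedy action.

> **Algorithm 2: LazyCB.** Let $N_t$ be the number of updates made by the end of round $t$, with $N_0=0$. For $t=1,\dots,T$:
> 1. Set $H_t=R(N_{t-1}+1)+L$ and $\gamma_t=\sqrt{KT/H_t}$.
> 2. Obtain the oracle's predictions $\hat y_t(x_t,\cdot)$ and draw $a_t\sim p_t=\mathrm{IGW}_{\gamma_t}(\hat y_t(x_t,\cdot))$. Let $b_t$ be the greedy action.
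> 3. If $a_t\ne b_t$, update the oracle with $((x_t,a_t),\ell_t(a_t))$. If $a_t=b_t$, do so with probability $\max_{a\ne b_t}p_{t,a}/p_{t,b_t}$.

**Theorem 4.** *Let $R$ be a profile. Suppose that Assumption 1 holds, and that one of Assumptions 2a and 2b holds at all horizons up to $T$. With probability at least $1-\delta$, LazyCB has*
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le6\sqrt{KT\,(R(N_T+1)+L)},\qquad N_T\le8\,|\{t:a_t\ne a_t^\star\}|+9L, \tag{5}$$
*and, simultaneously for all $\Delta>0$,*
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le C\,B(\Delta)+C\sqrt{KT\,(R(T_\Delta+L)+L)}. \tag{6}$$

Since $N_T\le T$, the bound (5) contains the SquareCB guarantee up to a constant, with the same running time and memory. For fixed $\delta$, the bound (6) matches Theorem 3 up to a constant at every uniform gap $\Delta\in[\Delta_0,1/8]$.

**Examples.** Online gradient descent over the unit ball of a Hilbert space has $R(n)=O(\sqrt n)$. With this oracle, LazyCB has dimension-free regret $O((KT)^{2/3}\Delta^{-1/3})$ under an unknown uniform gap $\Delta$, compared with the bound $O(K^{1/2}T^{3/4})$ for SquareCB.

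More generally, suppose that $R(n)=n^\alpha$ and that the margin condition $T_\Delta=O(T\Delta^\beta)$ holds. For fixed $K$ and $\delta$, optimizing (6) over $\Delta$ gives regret
$$O\Big(T^{1-\frac{(1+\beta)(1-\alpha)}{2+\beta(2-\alpha)}}\Big).$$

## 5 Discussion

Up to logarithmic factors, an oracle with profile $R$ guarantees worst-case bandit regret $\sqrt{KT\cdot R(T/K)}$ and no better. The larger rate $\sqrt{KT\cdot R(T)}$ reflects the cost of efficient black-box access. Three questions remain open.

**Sharpness.** Theorems 1 and 2 differ by logarithmic factors, and we have not proved a matching lower bound for setting (b).

**Adaptivity.** ShortCB needs to know the gap to attain its gap-dependent rate, while LazyCB does not.

**Stronger oracles.** Theorem 3 says nothing about algorithms that inspect the class. It would be useful to identify a practical oracle property that permits $R(T/K)$ in polynomial time.

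## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- P. Amortila, T. Cao, and A. Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- S. Ben-David, D. Pál, and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- A. Daniely and T. Helbertal (2013). The price of bandit information in multiclass online classification. *COLT*.
- D. Foster, C. Gentile, M. Mohri, and J. Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- D. Foster, Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
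- D. Foster and A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.
- D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
- E. Hazan and T. Koren (2016). The computational power of optimization in online learning. *STOC*.
- Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
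- V. Perchet and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Ann. Statist.*
- H. Qin and C. Zhang (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- A. Rakhlin and K. Sridharan (2014). Online nonparametric regression. *COLT*.
- A. Rakhlin, K. Sridharan, and A. Tewari (2015). Online learning via sequential complexities. *JMLR*.
- D. Simchi-Levi and Y. Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
- V. Vovk (1995). A game of prediction with expert advice. *COLT*.
- V. Vovk, A. Takemura, and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- W. Zhang, J. He, Z. Fan, and Q. Gu (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390.

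## Appendix A. Basic technical results

**Lemma 1.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\mu_t$, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*
$$\sum_t\mu_t\le2\sum_tX_t+2x,\qquad\qquad\sum_tX_t\le2\sum_t\mu_t+x .$$

**Proof.** By convexity, the conditional means of $e^{-X_t}$ and $e^{X_t}$ are at most $e^{-\mu_t/2}$ and $e^{2\mu_t}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

Let $r_t=\sum_ap_{t,a}(f^\star(x_t,a)-f^\star(x_t,a_t^\star))$. By Azuma–Hoeffding, with probability at least $1-\delta/4$,
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le\sum_tr_t+\sqrt{2TL}. \tag{7}$$

**Lemma 2.** *Let $p=\mathrm{IGW}_\gamma(\hat y)$ have greedy action $b$. Set $w_a=p_a$ for $a\ne b$, and $w_b=\max_{a\ne b}p_a$. For all $f\in[0,1]^K$ and $a^\star\in[K]$,*
$$\sum_ap_a(f_a-f_{a^\star})\le\frac{2K}\gamma+\frac\gamma2\sum_aw_a(f_a-\hat y_a)^2 .$$
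*Moreover, $w_a\le p_a$ for all $a$, and $\sum_aw_a\le2(1-p_{a^\star})$.*

**Proof.** For $a\ne b$ we have $p_a\le1/K\le p_b$. Hence $w_b\le p_b$ and $\sum_aw_a\le2(1-p_b)\le2(1-p_{a^\star})$.

Put $u_a=\hat y_a-\hat y_b$ and $e_a=f_a-\hat y_a$. The left side of the main inequality equals
$$\sum_ap_au_a-u_{a^\star}+\sum_a(p_a-\mathbf 1\{a=a^\star\})e_a .$$
The first sum is at most $(K-1)/\gamma$. By AM–GM, the last sum is at most
$$\frac\gamma2\sum_aw_ae_a^2+\frac V{2\gamma},\qquad\text{where } V=\sum_a\frac{(p_a-\mathbf 1\{a=a^\star\})^2}{w_a}.$$
If $a^\star=b$, then $V=(1-p_b)+(1-p_b)^2/w_b\le K$, since $1-p_b\le(K-1)w_b$. If $a^\star\ne b$, then $w_b\ge p_{a^\star}$, so $V\le1+2/p_{a^\star}=1+2K+2\gamma u_{a^\star}$. In both cases $V/(2\gamma)-u_{a^\star}\le(K+1)/\gamma$, which completes the proof. ∎

## Appendix B. Proofs from Section 2

### B.1 Few corrections suffice

We first show that a wrong guess can be converted into oracle error.

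**Lemma 3.** *In setting (a), if $u\in[0,1]$ and $|g_J(h,z)-[u]_J|>\varepsilon$, then $G_{h,z}(u)\ge v/32$.*

**Proof.** Write $G=G_{h,z}$. The guess is the projection of a minimizer of $G$. It therefore suffices to show that $G(u)+G(u')\ge v/16$ whenever $[u']_J-[u]_J>\varepsilon$.

By reflecting labels and predictions, we may assume $J=[v,2v]$. Then $D=u'-u>\varepsilon$, $u<2v\le\frac12$, and $u'>v$.

Every real $y$ satisfies $(y-u)^2+(y-u')^2\ge D^2/2$. The $i$-th prediction is a function of the first $i-1$ labels. Therefore
$$G(u)+G(u')\ge\frac{D^2}2\sum_{i=1}^m\Big(1-\mathrm{TV}\big(\mathrm{Ber}(u)^{\otimes(i-1)},\mathrm{Ber}(u')^{\otimes(i-1)}\big)\Big).$$
If $D>\frac14$, the first term alone contributes at least $\frac1{32}\ge v/16$.

Otherwise $u'\in[v,\frac34]$, so $u'(1-u')\ge3v/4$ and
$$\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u'))\le\frac{D^2}{u'(1-u')}\le\frac{2D^2}v .$$
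By Pinsker's inequality, the total variation distance is at most $\frac12$ for every $i\le\lceil v/(4D^2)\rceil$. All of these indices are at most $m$, since $D>\varepsilon$. Together they contribute at least $\frac{D^2}4\cdot\frac v{4D^2}=\frac v{16}$. ∎

For each cell, we define a distribution $Q$ on schedules, used only in the analysis. Under $Q$, round $t$ is a correction exactly when fewer than $k$ corrections have been made and
$$|g_J(h_t(\omega),z_t)-[f^\star(z_t)]_J|>\varepsilon .$$
In setting (a), the labels of a correction are i.i.d. $\mathrm{Ber}(f^\star(z_t))$. In setting (b), the single label is $\mathbf 1\{f^\star(z_t)>g_J(h_t(\omega),z_t)\}$. The law of $\omega_{1:t}$ depends on the data only through $z_{1:t}$.

Let $\mathcal G$ be the set of schedules in the support of $Q$ that have fewer than $k$ corrections.

**Lemma 4.** *We have $km\le n$. For every fixed sequence $z_{1:T}$, we have $Q(\mathcal G)\ge\frac12$, and each $\omega\in\mathcal G$ satisfies $Q(\omega)\le e\,(T+1)^{2k}P(\omega)$.*

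**Proof.** *Setting (a).* We have $k\le65R(n)/v$. Since $v/(4\varepsilon^2)\ge1$, we also have $m\le v/(2\varepsilon^2)$. Hence $km\le65R(n)/(2\varepsilon^2)\le n$.

The examples generated under $Q$ form a realizable sequence. Pad it to length $n$ with further realizable examples. By Lemma 3, each correction adds at least $v/32$ to the oracle's squared error, in expectation given the preceding examples. Assumption 2c then gives
$$\frac{kv}{32}\,Q(k\text{ corrections are made})\le R(n).$$
By the choice of $k$, this probability is at most $\frac12$.

*Setting (b).* Here $km=n$. Consider a correction with oracle prediction $g$ and true mean $f$. If $f>g+\varepsilon$, the label is $1$, and the oracle's regret against $f^\star$ increases by $(f-g)(2-f-g)\ge2\kappa\varepsilon$. If $f<g-\varepsilon$, the label is $0$, and the increase is $(g-f)(g+f)\ge2\kappa\varepsilon$. Thus $n$ corrections would give regret at least $2R(n)$, contradicting Assumption 2a. So $Q(\mathcal G)=1$.

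*Comparison with the prior.* For $\xi\in\{0,1\}^m$,
$$\int_0^1u^{|\xi|}(1-u)^{m-|\xi|}\,du=\frac1{(m+1)\binom m{|\xi|}} .$$
In both settings, a correction under $Q$ gives the string $\xi$ probability at most $1/\binom m{|\xi|}$. Each correction therefore contributes a factor of at most $(T+1)(m+1)\le(T+1)^2$ to $Q(\omega)/P(\omega)$. The other rounds together contribute at most $(1+1/T)^T\le e$. ∎

### B.2 Proof of Proposition 1

Define
$$e_t=f^\star(z_t)-\hat y_t,\qquad e_{J,t}=[f^\star(z_t)]_J-[\hat y_t]_J,\qquad A_J=\sum_t(|e_{J,t}|-2\varepsilon)_+\,|e_t| .$$
When summing over cells, we write $v_J$ and $k_J$ for their parameters.

**Step 1: The cells cannot profit collectively.** By $\log(1+x)\le x$ and (1),
$$\sum_Jv_J\log\frac{\overline W_{J,t}}{\overline W_{J,t-1}}\le\frac{y_t-\hat y_t}{16}\sum_J\bar s_{J,t}(z_t,\hat y_t)=0 .$$
Summing over $t$ gives
$$\sum_Jv_J\log\overline W_{J,T}\le0. \tag{8}$$

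**Step 2: Schedules drawn from $Q$ profit from large errors.** Fix a cell. Condition on the past and on $z_t$. This determines $\hat y_t$, all stakes in round $t$, and the law of $\omega_{1:t}$ under $Q$. Fix $\omega_{1:t}$ in the support of that law, and write $s_t=s_t(\omega;z_t,\hat y_t)$.

If $\omega_t=\emptyset$ and fewer than $k$ corrections have been made, then $g_J(h_t(\omega),z_t)-[\hat y_t]_J$ is within $\varepsilon$ of $e_{J,t}$. Soft thresholding then gives
$$s_te_{J,t}\ge0,\qquad(|e_{J,t}|-2\varepsilon)_+\le|s_t|\le|e_{J,t}|. \tag{9}$$
In all other cases $s_t=0$. Projection is monotone and $1$-Lipschitz, so in every case $s_te_t\ge0$ and $|s_t|\le\min\{v,|e_t|\}$.

Suppose $s_t\ne0$. Then the segment between $\hat y_t$ and $f=f^\star(z_t)$ meets $J$, so $\min\{f,1-f\}\le2v+|e_t|$. Since $y_t\in[0,1]$ has mean $f$,
$$\mathbb E(y_t-\hat y_t)^2\le f(1-f)+e_t^2\le2v+2|e_t| .$$
Using both bounds on $|s_t|$, we obtain $s_t^2\,\mathbb E(y_t-\hat y_t)^2\le4v|s_te_t|$. This also holds when $s_t=0$.

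Let $X=s_t(y_t-\hat y_t)/(16v)$. Since $|X|\le\frac1{16}$, we have $(1+X)^{-1}\le1-X+2X^2$. Therefore
$$\mathbb E\frac1{1+X}\le1-\frac{|s_te_t|}{16v}+\frac{8v|s_te_t|}{256v^2}\le\exp\Big(-\frac{|s_te_t|}{32v}\Big).$$
It follows that
$$\Phi_{J,t}=\mathbb E_{\omega_{1:t}\sim Q}\Big[\frac1{W_t(\omega)}\exp\Big(\frac1{32v}\sum_{i\le t}|s_ie_i|\Big)\Big]$$
is a nonnegative supermartingale with $\Phi_{J,0}=1$. We have $\sum_Jv_J\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every cell has $\Phi_{J,T}\le4/(v_J\delta)$. We work on this event.

**Step 3: Passing from $Q$ to the prior.** Each term of $A_J$ is at most $v$. By (9), every $\omega\in\mathcal G$ therefore has $\sum_t|s_te_t|\ge A_J-kv$.

Lemma 4 holds for every input sequence, and in particular for the realized one. Together with Cauchy–Schwarz, it gives
$$\frac14\le\mathbb E_Q[\mathbf 1_{\mathcal G}W_T]\cdot\mathbb E_Q[\mathbf 1_{\mathcal G}/W_T]\le e(T+1)^{2k}\,\overline W_{J,T}\cdot\Phi_{J,T}\exp\Big(-\frac{A_J-kv}{32v}\Big).$$
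Taking logarithms,
$$A_J\le32v\log\overline W_{J,T}+kv\big(1+64\log(T+1)\big)+32v\log\frac{16e}{v\delta}.$$

Now sum over cells. The first terms have a nonpositive sum, by (8). The last terms sum to $O(L)$, because $\sum_Jv_J\log(1/v_J)\le3$. In setting (a) there are at most $2\log_2(1/\varepsilon)\le\log_2T$ cells, each with $k_Jv_J\le65R(n)$. In setting (b) there is one cell, with $k_Jv_J=n$. In both settings,
$$\sum_JA_J\le CH. \tag{10}$$

**Step 4: Reassembling the error.** We claim that $\sum_J(|e_{J,t}|-2\varepsilon)_+\ge|e_t|/4$ whenever $|e_t|>\theta$. In setting (b) this is immediate.

In setting (a), the cells have disjoint interiors and cover $[0,1]$ except for two end intervals, each shorter than $8\varepsilon$. The quantity $|e_{J,t}|$ is the length of the part of $J$ that lies between $\hat y_t$ and $f^\star(z_t)$. Hence $\sum_J|e_{J,t}|\ge|e_t|-16\varepsilon$.

All but at most two cells have $|e_{J,t}|\in\{0,v_J\}$. For these cells, $v_J\ge4\varepsilon$ gives $(|e_{J,t}|-2\varepsilon)_+\ge|e_{J,t}|/2$. The remaining cells satisfy $(|e_{J,t}|-2\varepsilon)_+\ge|e_{J,t}|/2-\varepsilon$. The sum is thus at least $|e_t|/2-10\varepsilon$, and this is at least $|e_t|/4$ when $|e_t|>40\varepsilon$.

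The claim and (10) give $\sum_te_t^2\,\mathbf 1\{|e_t|>\theta\}\le4\sum_JA_J\le CH$. ∎

### B.3 Proof of Theorem 1

Let $f'_{t,a}=f^\star(x_t,a)$ if this value is more than $\theta$ away from $\hat y_t(x_t,a)$, and let $f'_{t,a}=\hat y_t(x_t,a)$ otherwise. Then $|f'_{t,a}-f^\star(x_t,a)|\le\theta$. Put
$$E_t=\sum_ap_{t,a}\big(f'_{t,a}-\hat y_t(x_t,a)\big)^2 .$$
This is the mean, given $\mathfrak F_{t-1}$, of the $t$-th summand in Proposition 1. By that proposition and Lemma 1, $\sum_tE_t\le CH$ with probability at least $1-\delta/2$.

Applying Lemma 2 to $f'_t$ and $a_t^\star$ gives
$$r_t\le2\theta(1-p_{t,a_t^\star})+\frac{2K}\gamma+\frac\gamma2E_t .$$
If $\Delta_t\ge4\theta$, the first term is at most $r_t/2$. So in every round,
$$r_t\le2\theta\,\mathbf 1\{\Delta_t<4\theta\}+\frac{4K}\gamma+\gamma E_t .$$
Summing over $t$, substituting $\gamma$, and applying (7) proves (2). For $n=\lceil T/K\rceil$ in setting (a), we have $\theta T\le240\sqrt{KT\cdot R(n)}$, which gives (3). ∎

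## Appendix C. Proofs from Section 3

### C.1 Proof of Theorem 2

We hide good actions in a few blocks of rounds, as in the gap lower bound of Foster and Rakhlin (2020). We describe the instance through Bernoulli rewards $1-\ell_t$. This reflection preserves the square loss.

**The class.** Set
$$d=\Big\lfloor\min\Big\{\frac{R(n)}{8\Delta\log(KT)},\frac T4\Big\}\Big\rfloor,\qquad\tau=\Big\lfloor\min\Big\{\frac T{4d},\sqrt{\frac{KT}{8d\Delta}}\Big\}\Big\rfloor,\qquad S=\Big\lceil\frac{1+2\Delta\tau}{K-1}\Big\rceil .$$
The hypotheses give $d\ge1$ and $\tau\ge1$. Since $S\le2+4\Delta\tau/K$, we have $dS\tau\le2d\tau+4d\Delta\tau^2/K\le T$.

There are $d$ groups of $S$ contexts. They are presented group by group, and each context appears for $\tau$ consecutive rounds. One further context fills any remaining rounds.

Action $1$ always has mean reward $\Delta$. Each group contains at most one *special* pair $(x,a)$ with $a\ne1$, which has mean reward $2\Delta$. All other pairs have reward $0$. The class consists of all such functions. Every member has uniform gap $\Delta$, and $|\mathcal F|=(1+S(K-1))^d\le(KT)^d$.

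**The oracle.** On the first $n$ examples, the oracle predicts $2\Delta$. Against any value $f\in[0,2\Delta]$ and any label $y\in[0,1]$, this costs $(2\Delta-f)(2\Delta+f-2y)\le4\Delta^2$. Its regret after $j\le n$ examples is thus at most $jR(n)/(2n)\le R(j)/2$.

Afterwards it runs the aggregating algorithm (Vovk, 1995) from the uniform prior, with rate $\eta=1/(4\Delta)$. We check that this rate is admissible. Let $\varphi_y(u)=e^{-\eta(u-y)^2}$. On $(0,2\Delta]$,
$$\frac{\varphi_1'(u)}{\varphi_0'(u)}=-\frac{1-u}u\,e^{\eta(2u-1)} .$$
This ratio is nondecreasing in $u$, because $2\eta\le1/(u(1-u))$. Since $\varphi_0$ is decreasing, $\varphi_1$ is a concave function of $\varphi_0$ on $[0,2\Delta]$.

Given the current exponential weights on $\mathcal F$, predict the value $\hat y\in[0,2\Delta]$ with $\varphi_0(\hat y)=\mathbb E_f\varphi_0(f(z))$. By Jensen's inequality,
$$\mathbb E_f\exp\big(\eta[(\hat y-y)^2-(f(z)-y)^2]\big)\le1$$
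for $y\in\{0,1\}$. The left side is convex in $y$, so the inequality holds for all $y\in[0,1]$. Multiplying over examples bounds the regret of this phase by $\eta^{-1}\log|\mathcal F|\le4\Delta d\log(KT)\le R(n)/2$. The oracle therefore has profile $R$.

**The regret.** Independently for each group, place no special pair with probability $\frac12$, and otherwise choose one uniformly. Fix a group. Condition on the algorithm's random seed and on everything that precedes the group.

Consider the run in which this group has no special pair, and write $\mathbb E_0$ for expectation in that run. Let $N_{x,a}$ count the plays of $(x,a)$, and let $N$ be the sum of these counts over the pairs in the group with $a\ne1$. The expected regret in the group is $\Delta\,\mathbb E_0N$.

Now let $(x,a)$ be special, and couple the two runs so that they share the rewards of action $1$. They agree throughout the group unless one of the first $N_{x,a}$ rewards of $(x,a)$ equals $1$. Given the first run, this has probability at most $2\Delta N_{x,a}$. When the runs agree, the second run plays a suboptimal action $\tau-N_{x,a}$ times at $x$. Its expected regret in the group is thus at least
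$$\Delta\,\mathbb E_0\big[(\tau-N_{x,a})(1-2\Delta N_{x,a})\big]\ge\Delta\tau-\Delta(1+2\Delta\tau)\,\mathbb E_0N_{x,a}.$$
Averaging over the $S(K-1)\ge1+2\Delta\tau$ candidate pairs gives at least $\Delta\tau-\Delta\,\mathbb E_0N$.

Under the prior, each group therefore contributes at least $\Delta\tau/2$. The total is at least
$$\frac{d\Delta\tau}2\ge\frac14\min\Big\{\frac{\Delta T}4,\sqrt{\frac{KTd\Delta}8}\Big\}.$$
Finally, $d\Delta\ge\min\{R(n)/(16\log(KT)),\,\Delta T/8\}$ and $\sqrt{K\Delta}\ge\Delta$. Substituting these bounds proves the theorem. ∎

### C.2 Proof of Theorem 3

Write $B=B(\Delta)$, and set
$$n=\frac B\Delta,\qquad q=\min\Big\{\frac1{2K},\frac{R(n)}{240\,n\Delta^2}\Big\}.$$

**The instance.** The contexts are $x_t=t$, and the losses are Bernoulli. Action $1$ has mean $\frac12$. Independently for each context, at most one action is *special*, and each $a\ne1$ is the special action with probability $q$. A special action has mean $\frac12-\Delta$. The other actions $a\neq 1$ have mean $\frac12+\Delta$.

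Let $\mu$ be the resulting product distribution on mean functions. We draw $f\sim\mu$ and take $\mathcal F=\{f\}$. Every such instance has uniform gap $\Delta$.

**The oracle.** Let $\mathsf{Alg}_0$ predict the mean under exponential weights with prior $\mu$ and rate $\frac12$. It does not depend on $f$. Let $D_h(f)$ be its square loss regret against $f$ on the history $h$.

For each $y\in[0,1]$, the map $u\mapsto e^{-(u-y)^2/2}$ is concave on $[0,1]$. Applying Jensen's inequality at each example gives $\mathbb E_{f\sim\mu}e^{D_h(f)/2}\le1$ for every $h$. Call $h$ *revealing* for $f$ if $D_h(f)>R(|h|)/2$. By Markov's inequality,
$$\mu\{f:h\text{ is revealing for }f\}\le e^{-R(|h|)/4}. \tag{11}$$

The oracle $\mathsf{Alg}_f$ follows $\mathsf{Alg}_0$ until some prefix of its history is revealing. From then on it predicts $f$ exactly. Each example changes $D_h(f)$ by at most $4\Delta\le\frac12$. The regret of $\mathsf{Alg}_f$ on $j$ examples is thus at most $R(j)/2+\frac12\le R(j)$, so it has profile $R$.

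The same increment bound shows that a revealing history has length $j>1/(8\Delta)$. For such a length, $R(j)\ge R(1/\Delta)/8$.

**A reference run.** Run the reduction with $\mathsf{Alg}_0$ in place of $\mathsf{Alg}_f$. Stop after round $T$ or after the $\lfloor n\rfloor$-th play of an action other than $1$, whichever comes first. Couple this run with the real one by using the same $f$, losses, and random seed. The two agree up to the stopping time unless the reference run creates a revealing history.

Let $\mathcal D$ consist of the seed and the losses observed in the reference run. It determines every history created in that run. Given $\mathcal D$, the law of $f$ is still a product over contexts. A factor differs from the prior only at a context where some $a\ne1$ was played, and there are at most $n$ such contexts.

At such a context, the likelihood of the observed loss takes two values, according to whether $a$ is special. These values differ by $2\Delta$ and are at least $\frac38$. The density of the posterior factor with respect to the prior factor therefore has second moment at most
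$$1+\frac{q(2\Delta)^2}{(3/8)^2}\le1+29q\Delta^2 .$$

Fix a history $h$ of length $j$ created in the run. Whether it is revealing depends on $f$ only through at most $j$ contexts. Cauchy–Schwarz on those coordinates, together with (11), gives
$$\Pr(h\text{ is revealing}\mid\mathcal D)\le\exp\Big(-\frac{R(j)}8+15q\Delta^2\min\{j,n\}\Big)\le e^{-R(j)/16}.$$
The last step uses the choice of $q$ and the inequality $R(n)\min\{j,n\}/n\le R(j)$, which holds for every profile.

Each created history is thus revealing with conditional probability at most $e^{-R(1/\Delta)/128}$. Each update creates one history. By a union bound, the two runs agree up to the stopping time with probability at least $\frac34$.

**The regret.** In the reference run, the special action at context $t$ is independent of the earlier rounds and of $a_t$. Given these, $a_t$ is suboptimal with probability $(K-1)q$ if $a_t=1$. Otherwise it is suboptimal with probability $1-q\ge\frac12\ge(K-1)q$.

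However the run ends, these conditional probabilities sum to at least
$$\min\Big\{\frac{\lfloor n\rfloor}2,\ (K-1)qT\Big\}\ge A:=\min\Big\{\frac T4,\frac n{480}\Big\}.$$
Here we used $K-1\ge K/2$ and the identity $KT\cdot R(n)=n^2\Delta^2$, which is (4). Since $n\ge8\sqrt{KT}$, we have $A\ge4$ once $T$ exceeds an absolute constant.

By Lemma 1 with $x=1$, the reference run makes at least $A/4$ suboptimal plays with probability at least $1-1/e$. The real run therefore does so with probability at least $1-1/e-1/4>1/3$. Each such play costs at least $\Delta$. Averaged over $f\sim\mu$, the expected regret is at least $\Delta A/12\ge c\min\{\Delta T,B\}$. The same bound then holds for some fixed $f$. ∎

## Appendix D. Proofs from Section 4

**Proof of Theorem 4.** Let $I_t$ indicate that the oracle is updated in round $t$. Given $\mathfrak F_{t-1}$, the event $\{a_t=a,\ I_t=1\}$ has probability $w_{t,a}$, where $w_t$ is as in Lemma 2. The pair $(a_t,I_t)$ is conditionally independent of $\ell_t$, so the examples sent to the oracle form a realizable sequence. Put
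$$e_t=f^\star(x_t,a_t)-\hat y_t(x_t,a_t),\qquad E_t=\mathbb E[I_te_t^2\mid\mathfrak F_{t-1}],\qquad S_t=\sum_{i\le t}E_i .$$

**Estimation error.** Under Assumption 2a, let
$$Z_t=I_t\big(e_t^2+2e_t(\ell_t(a_t)-f^\star(x_t,a_t))\big),$$
which is the increase in the oracle's regret against $f^\star$ in round $t$. Under Assumption 2b, let $Z_t=I_te_t^2$. In both cases, almost surely $\sum_{i\le t}Z_i\le R(N_t)$ for all $t$.

By Hoeffding's lemma in the first case, and directly in the second,
$$\mathbb E[e^{-Z_t}\mid\mathfrak F_{t-1},a_t,I_t]\le e^{-I_te_t^2/2}\le1-I_te_t^2/3 .$$
Hence $\exp(S_t/3-\sum_{i\le t}Z_i)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/4$,
$$S_t\le3(R(N_t)+L)\le3H_t\qquad\text{for all }t\le T .$$
On this event, omitting terms with $E_t=0$,
$$\sum_t\frac{E_t}{\sqrt{H_t}}\le\sqrt3\sum_t\frac{E_t}{\sqrt{S_t}}\le2\sqrt{3S_T}\le6\sqrt{H_T}.$$
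Let $\rho=\sum_tr_t$. Since $H_t$ is nondecreasing, Lemma 2 gives
$$\rho\le\sum_t\Big(\frac{2K}{\gamma_t}+\frac{\gamma_t}2E_t\Big)\le5\sqrt{KTH_T}\le5\sqrt{KT(R(N_T+1)+L)}. \tag{12}$$
Together with (7) and $K\ge2$, this proves the first part of (5).

**Number of updates.** Let $M=\sum_t(1-p_{t,a_t^\star})$. By Lemma 2, the conditional update probabilities sum to at most $2M$. By Lemma 1, with probability at least $1-\delta/2$,
$$N_T\le4M+L\qquad\text{and}\qquad M\le2\,|\{t:a_t\ne a_t^\star\}|+2L .$$
This proves the second part of (5). All the events used so far hold together with probability at least $1-\delta$.

**Gaps.** Fix any $\Delta>0$. A round with $\Delta_t\ge\Delta$ has $1-p_{t,a_t^\star}\le r_t/\Delta$. Hence $M\le T_\Delta+\rho/\Delta$, and since $L\ge1$,
$$N_T+1\le8\max\{\rho/\Delta,\ T_\Delta+L\}.$$
Every profile satisfies $R(\lambda x)\le\lambda R(x)$ for $\lambda\ge1$. So (12) gives
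$$\rho^2\le200\,KT\cdot R(\rho/\Delta)+200\,KT\big(R(T_\Delta+L)+L\big).$$
If $\rho\ge B(\Delta)$, the same property and (4) give $KT\cdot R(\rho/\Delta)\le\rho B(\Delta)$. Solving the resulting quadratic inequality yields
$$\rho\le200B(\Delta)+\sqrt{200\,KT\,(R(T_\Delta+L)+L)} .$$
This bound also holds when $\rho<B(\Delta)$. Combining it with (7) proves (6). ∎
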